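# SETS OF UNIQUENESS FOR THE ISING MODEL WITH MISSING INTERACTIONS: $u(K_k-H)=k+1-\iota(H)$ FOR LARGE $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$, let $u(G)$ be the least size of a sample for which the maximum likelihood estimator of the Ising model on $G$ exists. It was recently proved that $u(K_k)=k+1$ for $k\ge3$. We ask how many of these points can be spared when the interactions along the edges of a graph $H$ are known to be absent. For every fixed $H$ and all sufficiently large $k$, the answer is $\iota(H)$, the largest number of positive eigenvalues of a real weighted adjacency matrix of $H$. This is the quantity optimised in Cvetković's inertia bound on the independence number. The resulting value of $u$ can lie strictly between the bounds given by cliques and by colourings. The formula also holds for up to $\varepsilon k$ missing edges if the components of $H$ have bounded size, with $\varepsilon$ depending on that bound. The value of $k$ from which it holds is polynomially related to the bit length of a smallest optimal integer weighting of $H$. The lower bound is valid for every graph and uses sums of squares. The main work is the construction that attains it.

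## 1. Introduction

**The objects.** Let $G$ be a graph on $\{1,\dots,k\}$ and let $\mathcal X=\{-1,+1\}^k$. The Ising model on $G$ is the exponential family generated by

$$B(G)=\operatorname{Lin}\big(\{1,x_1,\dots,x_k\}\cup\{x_ix_j: ij\in E(G)\}\big)\subseteq\mathbb R^{\mathcal X}.$$

Write $B(G)_+$ for its non-negative members. We call $U\subseteq\mathcal X$ a *set of uniqueness for $G$* if no nonzero member of $B(G)_+$ vanishes on $U$. By Theorem 2.2 of Bogdan, Bosy and Skalski [3], these are exactly the supports of the samples that admit a maximum likelihood estimator. Let $u(G)$ be the least size of such a set. For a graph $H$ on $h\le k$ vertices, $K_k-H$ is the complete graph with the edges of a copy of $H$ deleted.

A *weighting* of $H$ is a real symmetric matrix $A$, indexed by the vertices, with $A_{ij}=0$ unless $ij\in E(H)$. In particular its diagonal is zero. Put

$$\iota(H)=\text{the largest number of positive eigenvalues of a weighting of }H.$$

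The inertia bound of Cvetković [4], in the weighted form of Calderbank and Frankl [5], says that the independence number satisfies $\alpha(H)\le h-\iota(H)$. Positive eigenvalues survive small perturbations, so some integer weighting is optimal. Let $W(H)$ be the least positive integer bounding the absolute values of the entries of an optimal integer weighting.

**The source and the question.** Skalski and Stroiński [2] found a set of uniqueness for $K_k$ with $k+1$ points, for $k\ge3$. They noted that it serves for every graph on $k$ vertices. Our source [1] proves that it is optimal for $K_k$: a smaller set lies in a hyperplane $\ell=0$, and then $\ell^2$ violates uniqueness.

That argument needs every interaction. The square $\ell^2$ belongs to $B(G)$ only if the variables in $\ell$ form a clique, so in general it gives $u(G)\ge\omega(G)+1$. In the other direction, identifying the spins in each colour class gives $u(G)\le\chi(G)+1$ when $\chi(G)\ge3$ (Proposition 6.1). This suggests a question that none of [1, 2, 3] raises.

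> If the interactions in $H$ are removed from the complete model, by how much does $k+1$ drop?

**What is proved here.**

- *A lower bound for all graphs* (Theorem 3.1). For every $H$ and every $k\ge h$, we have $u(K_k-H)\ge k+1-\iota(H)$.
- *The exact value* (Theorem 4.4). For every $H$ and all sufficiently large $k$,
$$u(K_k-H)=k+1-\iota(H).\tag{1}$$
If the components of $H$ have bounded size, a sufficiently small linear number of edges may be deleted (Corollary 4.5).
- *The threshold* (Theorem 5.1). For $h\ge2$, formula (1) holds once $k\ge C(h^2\log(hW(H)))^6$, with $C$ absolute. It cannot hold at any $k\ge h$ unless $\log W(H)\le(k^2+2)\log k$.
- *Consequences* (Section 6). For fixed $H$ and large $k$, the clique bound is sharp for $K_k-H$ if and only if the inertia bound is sharp for $H$. The model with interactions up to order three then needs exactly $2(k-\iota(H))$ points.

**What is new, and what is borrowed.** The new content is the upper bound in (1). A weighting is a real matrix, whose positive eigenvalues may be tiny, and it has to be turned into sign vectors without wasting a single point. Moreover, a non-negative quadratic on the cube need not be a sum of squares of affine functions, so reversing the lower-bound argument is not enough. We first build a set of uniqueness of the right affine dimension but with too many points. We then use additional spins to replace it by an affinely independent one.

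The closest earlier work we know concerns two other parameters. For Gaussian graphical models, the analogue of $u$ is the weak maximum likelihood threshold. Gross and Sullivant [6] bound it by the chromatic number, and Bernstein et al. [7] study it through positive semidefinite stresses. Our lower bound is the same kind of semidefinite duality, and we claim nothing for that technique. Covering arrays on graphs [8] test only the indicators of sign patterns on edges, and they too can be pulled back along colourings.

The construction uses several familiar tools: redundant binary digits, maximum-volume bases, and a block product of Hadamard matrices as in Diţă [9]. Proposition 4.3 extends the $(k+1)$-point set of [2]. The examples in Section 6 draw on results about the inertia bound from [10–13].

**What is not claimed.** We do not determine $u(G)$ for every graph. Without a largeness assumption, (1) fails by an unbounded factor (Proposition 6.3). The exponents in the threshold are not optimised. Interactions of order four and higher are not treated.

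## 2. Preliminaries

Logarithms are binary. The join $G\vee G'$ consists of disjoint copies of $G$ and $G'$ with all edges between them. A subset of the cube is *centred* if its convex hull contains the origin. For nonempty $U\subseteq\mathcal X$, put

$$U^\perp=\{a\in\mathbb R^k: a\cdot x\text{ is constant on }U\},\qquad\text{so that}\qquad \dim U^\perp\ge k+1-|U|.$$

Weightings are block diagonal over components. Hence $\iota$ is additive over components and is unchanged by adding isolated vertices.

**Lemma 2.1.** *Every set of uniqueness $Z$ for a graph $G$ on $n\ge2$ vertices contains one with at most $n^2$ points.*

*Proof.* Start with $Z'=\emptyset$ and consider the cone of members of $B(G)_+$ vanishing on $Z'$. If the cone is nonzero, one of its members is nonzero at some $z\in Z$. Adding $z$ to $Z'$ lowers the dimension of the cone's linear span. The process stops after at most $\dim B(G)\le1+n+\binom n2\le n^2$ steps. □

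**Lemma 2.2.** *Let $A$ be a symmetric integer $h\times h$ matrix with $r$ positive eigenvalues and entries bounded in absolute value by $W\ge1$. There are $p_1,\dots,p_r\in\mathbb Z^h$ with*

$$p_a^{\mathsf T}Ap_b=0\quad(a\ne b),\qquad p_a^{\mathsf T}Ap_a\ge1,\qquad\|p_a\|_1\le2h(4hW)^h.$$

*Proof.* Apply Gram–Schmidt to the form $A$, with pivots among the vectors $e_i$ and $e_i+e_j$. Suppose the pivots $v_1,\dots,v_s$ have Gram determinant $\Delta_s\ne0$, where $\Delta_0=1$. Let $\pi$ project along their span onto its $A$-orthogonal complement.

Unless the form vanishes on that complement, polarisation gives a pivot $v_{s+1}$ with $(\pi v_{s+1})^{\mathsf T}A(\pi v_{s+1})\ne0$, and then $\Delta_{s+1}\ne0$. Record the vector $\Delta_s\pi v_{s+1}$. By Cramer's rule it is an integer combination of at most $h$ pivots. Its coefficients are determinants of order $s$ with entries bounded by $4W$, which gives the stated norm bound.

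When the process stops, the recorded vectors are pairwise $A$-orthogonal and the form vanishes on their complement. By Sylvester's law, the form is positive on exactly $r$ of them. Those values are integers, so they are at least $1$. □

## 3. The lower bound

**Theorem 3.1.** *Let $G=K_k-H$ and let $U\subseteq\mathcal X$ be nonempty. If $\dim U^\perp>\iota(H)$, then some nonzero sum of squares of affine functions lies in $B(G)$ and vanishes on $U$. Consequently*

$$u(K_k-H)\ge k+1-\iota(H).$$

*Proof.* Regard $H$ as a graph on all $k$ vertices. Consider the compact convex set

$$\operatorname{conv}\big\{(a_ia_j)_{ij\in E(H)}:\ a\in U^\perp,\ \|a\|_2=1\big\}.$$

If it missed the origin, a separating functional would give a weighting of $H$ that is positive definite on $U^\perp$. That weighting would have more than $\iota(H)$ positive eigenvalues, which is impossible.

So there are finitely many unit vectors $a^{(s)}\in U^\perp$ and positive numbers $t_s$ with $\sum_s t_sa^{(s)}_ia^{(s)}_j=0$ for every $ij\in E(H)$. Fix $x^0\in U$ and put

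$$\varphi(x)=\sum_st_s\big(a^{(s)}\cdot(x-x^0)\big)^2.$$

This function lies in $B(G)_+$ and vanishes on $U$. It is nonzero because the cube lies in no hyperplane.

A set of uniqueness is nonempty, so it must satisfy $k+1-|U|\le\dim U^\perp\le\iota(H)$. □

## 4. The upper bound and the formula

There are three steps. The first gives the right dimension, the second the right cardinality, and the third every sufficiently large $k$.

**Proposition 4.1** (a flat set of uniqueness)**.** *Let $H$ have $h$ vertices. Let $A$ be an integer weighting of $H$ with $r\ge1$ positive eigenvalues and entries bounded in absolute value by an integer $W$. There are $n=O(h^2\log(hW))$ and a linear subspace of $\mathbb R^n$ of codimension $r$ whose intersection with $\{-1,+1\}^n$ is a set of uniqueness for $K_n-H$.*

*Proof.* *The set.* Take $p_1,\dots,p_r$ from Lemma 2.2 and put $P=2hW(4hW)^h$. Then $\|p_a\|_1\le P$ and $\|Ap_a\|_\infty\le P$. Let $J$ be the least positive integer for which

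$$\lambda=(2+rJ)P+1\qquad\text{satisfies}\qquad\lambda P<2^J.$$

Then $J=O(h\log(hW))$.

Write $x\in\{-1,+1\}^h$ for the spins on $H$. For each $1\le a\le r$ and $0\le j\le J$, add a block of $16$ spins, and let the *digit* $s_{a,j}\in\{-8,\dots,8\}$ be half their sum. There are $n=h+16r(J+1)$ spins in all. The linear forms

$$\ell_a(x,s)=\sum_{j=0}^J2^js_{a,j}-\lambda\,p_a\cdot x\qquad(1\le a\le r)$$

are independent. Let $Z$ be their common zero set in the cube.

For each $x$, the binary expansions of the integers $\lambda p_a\cdot x$ give a solution $s(x)$ of $\ell=0$ with digits in $\{-1,0,1\}$ and with all $s_{a,J}=0$. The vectors $v_{a,j}=2e_{a,j}-e_{a,j+1}$, for $j<J$, form a basis of the directions of the real affine space $\{s:\ell(x,s)=0\}$. Define the grid

$$\Gamma(x)=\Big\{s(x)+\sum_{a,\ j<J}c_{a,j}v_{a,j}:\ c_{a,j}\in\{-2,\dots,2\}\Big\}.$$

Its points have digits of absolute value at most $7$. They are therefore realised by spins, and remain so if any digits are changed by $1$.

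*The shape of a vanishing function.* Let $\varphi\in B(K_n-H)_+$ vanish on $Z$. Average it over permutations within the blocks. Since $\varphi\ge0$, it suffices to show that the average is zero. The average is a real polynomial $F(x,s)$ of degree at most two, with no monomial $x_ix_j$ for $ij\in E(H)$. It is non-negative on the cube and vanishes on $Z$.

Let $s'$ denote the digits with $j<J$. Then $(x,s',\ell)$ is a linear coordinate system, so

$$F=F_0(x,s')+\sum_a\ell_a\,g_a(x,s')+\sum_{a,b}Q_{ab}\ell_a\ell_b\tag{2}$$

with $F_0$ quadratic, each $g_a$ affine and $Q$ symmetric.

For each sign vector $x$, the quadratic $F(x,\cdot)$ vanishes on $\Gamma(x)$, a grid with five values in each direction. It therefore vanishes on the whole affine space $\ell(x,\cdot)=0$, which is parametrised by $s'$. Thus $F_0$ vanishes on $\{-1,+1\}^h\times\mathbb R^{rJ}$, and so $F_0=\sum_i\kappa_i(x_i^2-1)$ for some constants $\kappa_i$.

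*The middle term of (2) is small.* Fix $a$. Let $\mu$ be the maximum of $|g_a(x,s')|$ over all sign vectors $x$ and all $s\in\Gamma(x)$. Let $\gamma_{b,j}$ be the coefficient of $s_{b,j}$ in $g_a$, with $\gamma_{b,J}=0$. Comparing the points $s(x)\pm2v_{b,j}$ gives $|2\gamma_{b,j}-\gamma_{b,j+1}|\le\mu/2$. Downward induction on $j$ then gives

$$|\gamma_{b,j}|\le\mu/2.\tag{3}$$

For $s\in\Gamma(x)$, non-negativity and (2) give

$$0\le F(x,s\pm e_{a,0})=\pm g_a(x,s')+\gamma_{a,0}+Q_{aa}.$$

Hence $\mu\le\mu/2+Q_{aa}$, that is,

$$0\le\mu\le2Q_{aa}.\tag{4}$$

The digits of $s(x)$ have absolute value at most $1$, so (3) and (4) imply

$$|g_a(x,0)|\le\mu+rJ\mu/2\le(2+rJ)Q_{aa}\tag{5}$$

for every sign vector $x$. If $\beta_a\in\mathbb R^h$ is the vector of coefficients of $x$ in $g_a$, it follows that $\|\beta_a\|_1\le(2+rJ)Q_{aa}$.

*The missing interactions.* In the original coordinates $(x,s)$, the part of $F$ that is homogeneous of degree two in $x$ is

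$$\sum_i\kappa_ix_i^2-\lambda\sum_a(p_a\cdot x)(\beta_a\cdot x)+\lambda^2\sum_{a,b}Q_{ab}(p_a\cdot x)(p_b\cdot x).$$

Its symmetric matrix vanishes on the edges of $H$, and $A$ vanishes everywhere else. Their trace pairing is therefore zero. Since the $p_a$ are $A$-orthogonal,

$$0=\sum_a\big(\lambda^2Q_{aa}\,p_a^{\mathsf T}Ap_a-\lambda\,\beta_a^{\mathsf T}Ap_a\big)\ \ge\ \lambda\big(\lambda-(2+rJ)P\big)\sum_aQ_{aa}=\lambda\sum_aQ_{aa}.$$

By (4), every $Q_{aa}$ is zero. By (3)–(5), every $g_a$ is zero. Finally, for $a\ne b$, evaluation at $s(x)+e_{a,0}\pm e_{b,0}$ gives $\pm2Q_{ab}\ge0$. Thus $Q=0$, and $F$ vanishes on the cube. □

**Proposition 4.2** (removing the surplus points)**.** *Let $G$ have $n$ vertices and let $\Omega$ be a set whose size $N$ is a power of two. Suppose $z:\Omega\to\{-1,+1\}^n$ has mean zero, and its image $Z$ is a set of uniqueness for $G$ of affine dimension $d-1$. Put $m=16N^3-d$. Then $G\vee K_m$ has a centred set of uniqueness with at most $m+d$ points.*

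*Proof.* *A well-conditioned basis.* Identify $\Omega$ with a discrete cube, and give $\mathbb R^\Omega$ the inner product of the uniform probability measure. Its $N$ Walsh functions $w_L$ form an orthonormal basis. Let $V=\operatorname{Lin}\{1,z_1,\dots,z_n\}$, a space of dimension $d$, and let $\Pi$ be the orthogonal projection onto its orthogonal complement $V'$.

Choose a family $\mathcal A$ of $N-d$ indices maximising the volume spanned by the vectors $\Pi w_L$, $L\in\mathcal A$. These vectors form a basis of $V'$, and $\emptyset\notin\mathcal A$ because $\Pi1=0$. By maximality and Cramer's rule, every $\Pi w_{L'}$ has coordinates in $[-1,1]$ in this basis. For $f\in V'$, Parseval and Cauchy–Schwarz give

$$\|f\|^2=\sum_{L'}\langle f,\Pi w_{L'}\rangle^2\le N^2\sum_{L\in\mathcal A}\langle f,\Pi w_L\rangle^2.$$

Hence the Gram matrix $T$ of this basis satisfies $N^{-2}I\preceq T\preceq I$. The matrix $I-T$ is the Gram matrix of the vectors $w_L-\Pi w_L$, $L\in\mathcal A$.

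*The set.* Put $M=16N^2$, a power of four. The $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere has orthogonal rows of mean $1/2$. A Kronecker power of it gives orthonormal functions $\rho_1,\dots,\rho_M:\{1,\dots,M\}\to\{-1,+1\}$, each of mean $M^{-1/2}$. On $\Omega\times\{1,\dots,M\}$ define

$$y_{L,j}(\omega,i)=\begin{cases}w_L(\omega)\rho_j(i),&L\in\mathcal A,\ 1\le j\le M,\\ w_L(\omega)\rho_1(i)\rho_j(i),&L\notin\mathcal A,\ 2\le j\le M.\end{cases}$$

There are $NM-d=m$ such functions. Let $U$ be the set of all points $(z(\omega),y(\omega,i))$. It has at most $NM=m+d$ elements.

For uniform $(\omega,i)$ the $y_{L,j}$ are orthonormal, and for $f\in V$,

$$\mathbb E\,f(\omega)y_{L,j}=\begin{cases}M^{-1/2}\langle f,w_L\rangle,&L\in\mathcal A,\\0,&L\notin\mathcal A.\end{cases}\tag{6}$$

Taking $f=1$ shows that $y$ has mean zero. So $U$ is centred.

*A second distribution.* Put $\theta=1+1/(4N^2)$. We construct a random $y'\in\{-1,+1\}^m$, coupled to a uniform $\omega$, whose coordinates are orthonormal and whose correlations with $V$ are $\theta$ times those in (6).

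Since $\theta^2(1-N^{-2})\le1-7/(16N^2)\le1-1/M$, the matrix

$$S=(1-1/M)I-\theta^2(I-T)$$

satisfies $0\preceq S\preceq I$. Let $\varepsilon\in\{-1,+1\}^{\mathcal A}$ be uniform and independent of $\omega$, and set

$$\sigma_L=\theta\,(w_L-\Pi w_L)(\omega)+(S^{1/2}\varepsilon)_L\qquad(L\in\mathcal A).$$

Then $\mathbb E\,\sigma\sigma^{\mathsf T}=(1-1/M)I$, and $\mathbb E f\sigma_L=\theta\langle f,w_L\rangle$ for $f\in V$. A function of norm at most $1$ on $\Omega$ is bounded by $\sqrt N$, and $\|S^{1/2}\varepsilon\|_2\le\sqrt N$. Thus $|\sigma_L|\le\frac94\sqrt N$.

Conditionally on $(\omega,\varepsilon)$, round each $\sqrt M\sigma_L$ to an adjacent even integer, independently and without bias. The rounding error has unconditional mean square $\eta_L\le1$. Add an independent symmetric variable with values in $\{-2,0,2\}$ and variance $1-\eta_L$. The resulting even integers $Y_L$ satisfy

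$$\mathbb E\,YY^{\mathsf T}=MI,\qquad\mathbb E fY_L=\theta\sqrt M\langle f,w_L\rangle,\qquad|Y_L|\le9N^{3/2}+4\le M.$$

Given all these variables, choose the blocks of $y'$ independently. For $L\in\mathcal A$, let $(y'_{L,j})_j$ be uniform among the sign vectors of length $M$ with sum $Y_L$. For $L\notin\mathcal A$, use independent uniform signs.

Two distinct coordinates in a block $L\in\mathcal A$ have expected product $(\mathbb EY_L^2-M)/(M(M-1))=0$. Coordinates in distinct blocks $L,L'\in\mathcal A$ have expected product $\mathbb EY_LY_{L'}/M^2=0$. Also $\mathbb Efy'_{L,j}=\theta M^{-1/2}\langle f,w_L\rangle$ for $L\in\mathcal A$. The remaining coordinates are independent of everything else, so $y'$ has the required moments.

*Uniqueness.* Let $y''$ be uniform on $\{-1,+1\}^m$ and independent of $\omega$. Checking monomials shows that, for every $\varphi$ of degree at most two,

$$\mathbb E\,\varphi(z,y)=\theta^{-1}\,\mathbb E\,\varphi(z,y')+(1-\theta^{-1})\,\mathbb E\,\varphi(z,y'').$$

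If $\varphi\in B(G\vee K_m)_+$ vanishes on $U$, the last expectation must be zero. So $\varphi$ vanishes on $Z\times\{-1,+1\}^m$. For each fixed value of the last $m$ spins, its restriction belongs to $B(G)_+$ and vanishes on $Z$. Hence $\varphi=0$. □

**Proposition 4.3** (joins)**.** *Let $t\ge3$, and let $U_1,\dots,U_t$ be centred sets of uniqueness for graphs $G_1,\dots,G_t$, each with at least one vertex. Then*

$$u(G_1\vee\dots\vee G_t)\le1+\sum_{i=1}^t(|U_i|-1).$$

*Proof.* Flipping spins preserves the spaces $B(G_i)$ and centredness. We may therefore use coordinates in $\{0,1\}$ with $0\in U_i$ for every $i$. Place each point of $U_i\setminus\{0\}$ in the $i$-th block, with zeros elsewhere, and add the all-ones point. Let $U$ be the resulting set.

Suppose $\varphi\in B(G_1\vee\dots\vee G_t)_+$ vanishes on $U$, and put $c=\varphi(0)\ge0$. Write

$$\varphi(\xi_1,\dots,\xi_t)=c+\sum_i\big(\varphi_i(\xi_i)-c\big)+\sum_{i<j}C_{ij}(\xi_i,\xi_j).$$

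Here $\varphi_i\in B(G_i)_+$ is the restriction with the other blocks zero, and $C_{ij}$ is bilinear. For nonzero $\xi\in U_i$ and $\xi'\in U_j$, non-negativity at the point with just these two nonzero blocks gives $C_{ij}(\xi,\xi')\ge c$.

Centredness says that $\frac12\mathbf 1\in\operatorname{conv}U_i$. So $\mathbf 1$ is a non-negative combination of the nonzero points of $U_i$. Looking at one coordinate shows that the coefficients sum to at least $1$. Thus $C_{ij}(\mathbf 1,\mathbf 1)\ge c$, and

$$0=\varphi(\mathbf 1)\ge c\Big(1-t+\binom t2\Big)=c\binom{t-1}2.$$

Hence $c=0$. Each $\varphi_i$ now vanishes on all of $U_i$, so it is zero.

Only the bilinear terms remain. Each of their coefficients is a value of $\varphi$ at a point with two ones, so it is non-negative. The coefficients sum to $\varphi(\mathbf 1)=0$, and therefore $\varphi=0$. □

When every $G_i$ is a single vertex, $U$ is the set $W_{1,k}$ used in [1, 2].

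**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $k\ge3$ and let $H$ have at most $k$ vertices. Let $H_1,\dots,H_t$ be its components that contain an edge, and let $h_i$ be the number of vertices of $H_i$. If*

$$k\ge C\sum_{i=1}^t\big(h_i^2\log(h_iW(H_i))\big)^6,\tag{7}$$

*then $u(K_k-H)=k+1-\iota(H)$.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound, fix $i$ and apply Proposition 4.1 to an optimal integer weighting of $H_i$ bounded by $W(H_i)$. Together with Lemma 2.1, this gives a set of uniqueness for $K_n-H_i$, where $n=O(h_i^2\log(h_iW(H_i)))$. It has at most $n^2$ points and lies in a linear subspace of codimension $\iota(H_i)$.

List its points, with repetitions, until the length of the list first reaches a power of two. Then append their negatives. The list has mean zero and length $N<4n^2$. It stays in the same linear subspace, so its affine dimension $d-1$ is at most $n-\iota(H_i)$.

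Proposition 4.2 now gives a centred set of uniqueness for $K_{k_i}-H_i$, where $k_i=n+m\le n+1024n^6$. Its size is at most $m+d\le k_i+1-\iota(H_i)$.

For a suitable $C$, the hypotheses imply $k\ge3+\sum_ik_i$. The graph $K_k-H$ is the join of the graphs $K_{k_i}-H_i$ and of $k-\sum_ik_i$ single vertices. A single vertex has the centred set of uniqueness $\{-1,+1\}$. Proposition 4.3 yields

$$u(K_k-H)\le1+\sum_i\big(k_i-\iota(H_i)\big)+\Big(k-\sum_ik_i\Big)=k+1-\iota(H).\qquad\square$$

**Corollary 4.5.** *For every $b$ there is $\varepsilon>0$ such that (1) holds whenever $k\ge3$ and $H\subseteq K_k$ has at most $\varepsilon k$ edges and no component with more than $b$ vertices.*

*Proof.* Only finitely many types of component can occur, so the terms in (7) are bounded in terms of $b$. There are at most $|E(H)|$ terms. □

## 5. The threshold

The weights in (7) cannot be avoided, because a smallest sample encodes an optimal weighting.

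**Theorem 5.1.** *Let $H$ have $h\ge2$ vertices and let $k\ge h$.*

1. *If $k\ge C\big(h^2\log(hW(H))\big)^6$, where $C$ is an absolute constant, then (1) holds.*
2. *If (1) holds, then $W(H)\le k^{k^2+2}$.*

*Thus the least $k_0\ge h$ such that (1) holds for all $k\ge k_0$, and the quantity $h+\log W(H)$, are each bounded by a fixed polynomial in the other.*

*Proof.* An optimal weighting is optimal on each component, so $W(H_i)\le W(H)$. Since $\sum_ih_i^{12}\le h^{12}$, the first part follows from Theorem 4.4.

For the second, let $U$ be a set of uniqueness for $G=K_k-H$ with $k+1-\iota(H)$ points, and put $D=\dim B(G)\le k^2$. In the dual of $B(G)$, take the cone generated by all point evaluations and by the negatives of the evaluations on $U$. Uniqueness says that its dual cone is zero. By Farkas' lemma it is the whole space.

In particular it contains $-\mathbb E$, where $\mathbb E$ is the uniform mean on $\mathcal X$. In monomial coordinates the generators are sign vectors and $-\mathbb E=(-1,0,\dots,0)$. Carathéodory's theorem expresses $-\mathbb E$ as a non-negative combination of a basis of generators. By Cramer's rule and Hadamard's inequality, there is a functional

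$$\Lambda(\varphi)=\Delta\,\mathbb E\varphi+\sum_xc(x)\varphi(x)$$

vanishing on $B(G)$ with the following properties. The number $\Delta$ is a positive integer. The $c(x)$ are integers of absolute value at most $D^{D/2}$, they are non-negative off $U$, and at most $D$ of them are nonzero.

Put $A_{ij}=\Lambda(x_ix_j)$. This is an integer weighting of $H$, extended by zeros, with entries bounded by $D^{D/2+1}\le k^{k^2+2}$. For nonzero $a\in U^\perp$ and $x^0\in U$, the function $\ell=a\cdot(x-x^0)$ vanishes on $U$. Since $\Lambda$ annihilates affine functions,

$$a^{\mathsf T}Aa=\Lambda(\ell^2)\ge\Delta\,\mathbb E\ell^2>0.$$

As $\dim U^\perp\ge\iota(H)$, the weighting $A$ is optimal. □

## 6. Controls, and further values

**Proposition 6.1.** *Every graph $G$ satisfies*

$$\max\{\omega(G)+1,\ \log\chi(G)\}\le u(G)\le\max\{\chi(G),3\}+1.$$

*Proof.* The clique bound is the squaring argument of [1], applied to the variables of a largest clique. For an edge $ij$, the function $1-x_ix_j$ cannot vanish on a set of uniqueness $U$. So $i\mapsto x_i|_U$ is a proper colouring with at most $2^{|U|}$ colours.

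For the upper bound, properly colour $G$ from a palette of $t=\max\{\chi(G),3\}$ colours. Replace each spin by a variable indexed by its colour. This sends $B(G)_+$ into $B(K_t)_+$, and it preserves the uniform mean because adjacent vertices receive different variables. Nonzero functions therefore stay nonzero, and the $(t+1)$-point set for $K_t$ gives a set of uniqueness for $G$. □

For $K_k-H$ with $k\ge h+2$, the clique bound allows a saving of at most the vertex cover number $\tau(H)=h-\alpha(H)$. The colouring bound achieves a saving of $s(H)=h-\chi(\overline H)$. Both quantities are additive over components, and $s(H)\le\iota(H)\le\tau(H)$. The second inequality is the inertia bound. The first follows by giving weight $-1$ to the edges inside the parts of an optimal partition of $H$ into cliques, an observation of Alon recorded in [11].

**Corollary 6.2.** *Fix $H$ and let $G=K_k-H$ with $k$ sufficiently large.*

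1. *We have $u(G)=\omega(G)+1$ if and only if $\alpha(H)=h-\iota(H)$.*
2. *If $H$ is an odd cycle of length at least five, then $u(G)=\omega(G)+1=\chi(G)$.*
3. *If $H$ is the disjoint union of a pentagon and the Paley graph on $17$ vertices, then $\omega(G)+1<u(G)<\chi(G)+1$.*

*Proof.* The first part is Theorem 4.4. The adjacency matrix of $C_{2j+1}$ is nonsingular, so it or its negative has at least $j+1$ positive eigenvalues. Hence $\iota=\tau=j+1$ for this cycle, whereas $s=j$ when $j\ge2$. This proves the second part. Sinkovic [10] proved that the Paley graph on $17$ vertices has $\tau=14$ and $\iota\le13$. Additivity then gives $s(H)<\iota(H)<\tau(H)$ in the third part. □

The clique bound can be far from the truth. For infinitely many $h$, Kwan and Wigderson [11, Theorem 1.6] give graphs with $\alpha(H)\le4h^{3/4}$ and $h-\iota(H)\ge h/4$. Chen and Zhang [13] prove that $h-\iota(H)=\Omega(h/\log h)$ for almost all graphs $H$ on $h$ vertices, while $\alpha(H)=O(\log h)$.

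The next statement shows that the largeness hypothesis in Theorem 4.4 cannot be dropped.

**Proposition 6.3.** *There are graphs $G$ with $|V(G)|+1-\iota(\overline G)\le7$ and with $u(G)$ arbitrarily large.*

*Proof.* By [14], there are graphs of arbitrarily large chromatic number having a proper colouring $c$ in which each open neighbourhood uses at most two colours. By Proposition 6.1, $u$ is unbounded on these graphs.

Take the colours to be real numbers. For each vertex $i$, let $f_i$ be a polynomial of degree at most two that equals $1$ at $c(i)$ and $0$ at the colours of the neighbours of $i$. The matrix $R=(f_i(c(j)))_{i,j}$ has rank at most three. So $2I-R-R^{\mathsf T}$ is a weighting of $\overline G$ with at least $|V(G)|-6$ positive eigenvalues. □

The passage from a local colouring to a low-rank matrix comes from index coding [15]. The passage from that matrix to a weighting is Balla's observation in [12, Proposition 4.5].

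Finally, define $u_3(G)$ like $u(G)$, but using the span of the monomials on cliques with at most three vertices.

**Corollary 6.4.** *For every fixed $H$ and all sufficiently large $k$, we have $u_3(K_k-H)=2(k-\iota(H))$.*

*Proof.* By Theorem 4.4 it suffices to prove $u_3(G\vee K_1)=2u(G)$. This is the fold-over argument familiar from orthogonal arrays. Let $x_0$ be the added spin. For $\varphi\in B(G)_+$, both functions $(1\pm x_0)\varphi$ belong to the third-order cone. Each half of a third-order set of uniqueness must therefore be a set of uniqueness for $G$.

Conversely, let $U$ be a set of uniqueness for $G$, and suppose a member $\varphi$ of the third-order cone vanishes on $\pm(U\times\{1\})$. Then $\varphi(x,1)+\varphi(-x,-1)$ lies in $B(G)_+$ and vanishes on $U$. It is zero, and so are its two non-negative summands. □

## 7. What is proved and what is quoted

Sections 2–5, Proposition 6.1 and Corollary 6.4 use only standard linear algebra, convexity and probability. The statistical interpretation of $u$ is quoted from [3]. Corollary 6.2(3) depends on [10], the paragraph after it on [11, 13], and Proposition 6.3 on [14]. We used no computer calculation, and the proofs have not been formalised.
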